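\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Selfish Jobs with Favorite Machines:\\
A Short Proof of the Strong Price of Anarchy for Two Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish jobs choose between two machines, and each job pays the load of the machine it chooses. Every job has a \emph{favorite} machine and takes $s\ge 1$ times longer on the other one. Chen, Penna and Xu (COCOA 2017) determined the \emph{strong price of anarchy} of this game, for pure equilibria and the makespan objective, as a function of $s$ with eight pieces. Their upper bound rests on a table of 35 subcases, whose bounds are combined by nested minima and maxima.

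We give a short, self-contained proof of the same formula for every $s\ge1$. The upper bound takes four elementary lemmas, and a single criterion shows that all the extremal schedules are strong equilibria. The exact pure \emph{price of anarchy} follows from the same inequalities in a few lines.
\end{abstract}

\section{Introduction}

In a scheduling game, each job picks a machine and wants the load of that machine to be small. The quality of the outcome is measured by the \emph{makespan}, the largest load. Two standard ratios describe how far a stable outcome can be from the optimum:
\begin{itemize}
\item The \emph{price of anarchy (PoA)} \cite{KP} refers to Nash equilibria (NE), where no single job gains by moving.
\item The \emph{strong price of anarchy (SPoA)} \cite{AFM} refers to strong equilibria (SE) \cite{Aumann}, where no coalition can move so that all its members gain.
\end{itemize}
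We consider two machines and jobs with \emph{favorite machines}: the processing time of a job equals its size on its favorite machine, and $s$ times its size on the other. Even strong equilibria can be inefficient in this model.

\begin{example}[an inefficient strong equilibrium]
Let $s=2$ and take three jobs of size $1$, with the following processing times:
\[
\begin{array}{c|c|c|c}\hline
 & \text{job } A & \text{job } B & \text{job } C\\\hline
\text{machine 1} & \boxed{2} & 1 & \boxed{1}\\\hline
\text{machine 2} & 1 & \boxed{2} & 2\\\hline
\end{array}
\]
The boxed schedule has makespan $3$. Swapping $A$ and $B$ gives the optimal makespan $2$, but $B$ gains nothing from this swap. No other coalition succeeds either, so $SPoA\ge 3/2$ for $s=2$.
\end{example}

\subsection{Our contribution}

We give a new proof of the main theorem of Chen, Penna and Xu.

\begin{theorem}[{\cite[Theorem 2]{CPX}}]\label{thm:spoa}
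For two machines and every $s\ge 1$, we have $SPoA=1+r$, where
\[
r=\begin{cases}
r_1:=\frac{s^2+s-1}{s^3+2}, & 1\le s\le s_1\approx1.325,\\[3pt]
r_2:=\frac{s^2}{2s+1}, & s_1\le s\le s_2=\phi:=\frac{1+\sqrt5}{2},\\[3pt]
r_3:=\frac1s, & s_2\le s\le s_3\approx1.755,\\[3pt]
r_4:=\frac{s}{(s-1)(s^2+1)}, & s_3\le s\le s_4\approx1.907,\\[3pt]
r_5:=\frac{s-1}{2}, & s_4\le s\le s_5=2,\\[3pt]
r_6:=\frac1{s(s-1)}, & s_5\le s\le s_6\approx2.154,\\[3pt]
r_7:=\frac{(s-1)^2}{2s-1}, & s_6\le s\le s_7\approx2.247,\\[3pt]
r_3, & s_7\le s.
\end{cases}
\]
Each breakpoint $s_i$ is the value $s>1$ at which the two adjacent expressions agree.
\end{theorem}

The proof is short for three reasons.
\begin{enumerate}
\item We use the formula in the equivalent form
\begin{equation}\label{eq:r}
r=\begin{cases}
\max\{r_1,r_2\}, & 1\le s\le\phi,\\
\min\{r_3,\max\{r_4,r_5\}\}, & \phi\le s\le 2,\\
\min\{r_3,\max\{r_6,r_7\}\}, & s\ge2.
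\end{cases}
\end{equation}
The upper bound therefore involves only the breakpoints $\phi$ and $2$.
\item The proof in \cite{CPX} splits the more loaded machine into four groups of jobs and branches on which of them are empty. We merge three of these groups. The merged group can be treated almost entirely as one job, because one weighted sum of the optimal loads, inequality~\eqref{eq:W} below, does not depend on where the optimum places its members.
\item For the lower bound, one criterion (Lemma~\ref{lem:criterion}) replaces the coalition-by-coalition verification of eight instances.
\end{enumerate}
The same setup also gives the price of anarchy.

\begin{theorem}[{\cite[Theorem 3]{CPX}}]\label{thm:poa}
For two machines and every $s\ge1$, we have $PoA=\frac{s^3+s^2+s+1}{s^2+s+1}$.
\end{theorem}

\subsection{Related work}

The closest known results are the following.
\begin{itemize}
\item \emph{Unrelated machines.} With $m\ge2$ machines, the $PoA$ is unbounded and $SPoA=m$ \cite{AFM,FKLO}.
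\item \emph{Two related machines.} This is the special case in which all jobs have the same favorite. Epstein \cite{Epstein} found both ratios as functions of $s$.
\item \emph{Favorite machines.} The model comes from online scheduling \cite{CPXonline}, and both theorems above are from \cite{CPX}. Chen and Xu later bounded the $SPoA$ for general sets of favorite machines \cite{CX19}, and presented exact $PoA$ and $SPoA$ bounds within a study of coordination mechanisms \cite{CX20}. We have seen only the abstracts of these two papers, so our comparison of proofs is with \cite{CPX}.
\end{itemize}

Our proof uses no earlier result, but it keeps several ideas of \cite{CPX}. These are the classification of jobs as good or bad, the comparison with a fixed optimum, and the use of swaps between groups as constraints. Several of our final estimates are rearrangements of rows of their table, applied here to the merged group. The extremal instances are also theirs, in a different parametrization. The observation that some machine of an SE has load at most the optimum goes back to \cite{AFM}.

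\section{Preliminaries}

\subsection{Model and basic definitions}

There are two machines and finitely many jobs of positive size. For a set $X$ of jobs, $p_i(X)$ denotes its total processing time on machine $i$. Thus $p_1(X)\le s\,p_2(X)$ and $p_2(X)\le s\,p_1(X)$. A schedule is a partition $(M_1,M_2)$ of the jobs. Its loads are $\ell_i=p_i(M_i)$, and each job of $M_i$ has cost $\ell_i$. A job is \emph{good} if it is on its favorite machine, and \emph{bad} otherwise.

A schedule is an SE if no nonempty set of jobs can switch machines so that the cost of each of them strictly decreases. It is an NE if no single job can do so. The $SPoA$ is the supremum of $\max\{\ell_1,\ell_2\}/opt$ over all instances with parameter $s$ and all their SE, where $opt$ is the minimum makespan. The $PoA$ is the same supremum over NE.

We shall use one more fact about the function $r$:
\begin{equation}\label{eq:q}
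r\ \ge\ q:=\frac{s}{s^2+1}\qquad\text{for } s\ge\phi .
\end{equation}
The routine checks of \eqref{eq:r} and \eqref{eq:q} are in Appendix~\ref{app}.

\subsection{First step of the analysis (five groups of jobs)}\label{sec:groups}

For the upper bounds, fix an equilibrium and an optimal schedule. Scale so that $opt=1$, and name the machines so that $\ell_1\ge\ell_2$. Put
\[
e=\ell_1-1,\qquad \delta=\ell_1-\ell_2 .
\]
We may assume $e>0$. Call a job \emph{moved} if the two schedules put it on different machines. Partition the jobs of the equilibrium as follows:
\begin{center}
\begin{tabular}{c|c|l|l}\hline
machine & group & jobs & parameter\\\hline
1 & $A$ & moved and bad & total size $a$\\
1 & $C$ & all others & $c=p_1(C)$\\\hline
2 & $B$ & moved and bad & total size $b$\\
2 & $G$ & moved and good & total size $g$\\
2 & $D$ & all others & $d=p_2(D)$\\\hline
\end{tabular}
\end{center}
Then
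\[
\ell_1=sa+c,\qquad \ell_2=sb+g+d .
\]
If $s=1$, favorites do not affect processing times, and we choose them so that all jobs are good. Hence $a>0$ implies $s>1$.

Let $H$ be the set of moved jobs in $C$, all of which are good, and let $h$ be their total size. The two optimal loads are at most $1$:
\begin{align}
c-h+b+sg&\le1,\label{eq:O1}\\
a+sh+d&\le1.\label{eq:O2}
\end{align}
Adding $s$ times \eqref{eq:O1} to \eqref{eq:O2} cancels $h$ and gives
\begin{equation}\label{eq:W}
a+sc+\ell_2+(s^2-1)g\le s+1 .
\end{equation}
Adding $s$ times \eqref{eq:O2} to \eqref{eq:O1}, and dropping the term $(s^2-1)h\ge0$, gives
\begin{equation}\label{eq:V}
\ell_1+b+s(g+d)\le s+1 .
\end{equation}

\subsection{Conditions for SE}

\begin{enumerate}
\item \emph{Single moves.} No job of $M_1$ gains by moving alone, so
\begin{equation}\label{eq:move}
p_2(X)\ge\delta\qquad\text{for every nonempty } X\subseteq M_1 .
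\end{equation}
In particular, each of $a$, $sc$, $sh$ and $s(c-h)$ is either zero or at least $\delta$.

\item \emph{Moving to the optimum.} If both loads exceeded $1$, all moved jobs would gain by switching together. Hence
\begin{equation}\label{eq:l2}
\ell_2\le1,\qquad\text{that is,}\qquad e\le\delta .
\end{equation}

\item \emph{Swaps.} Swap a nonempty set $X\subseteq M_1$ with a possibly empty set $Y\subseteq M_2$, and let $\ell_1',\ell_2'$ be the new loads. Some job of $X\cup Y$ does not gain, so
\begin{equation}\label{eq:swap}
\ell_2'\ge\ell_1\qquad\text{or}\qquad\ell_1'\ge\ell_2 .
\end{equation}
\end{enumerate}

We record two consequences for the case $a>0$. Swapping $M_1$ with $M_2$ gives $a+sc\ge sa+c$ or $b+s(g+d)\ge sb+g+d$. As $s>1$, this means
\begin{equation}\label{eq:all}
c\ge a\qquad\text{or}\qquad g+d\ge b .
\end{equation}
Also $a+\ell_2\ge\ell_1$ by \eqref{eq:move}, so \eqref{eq:W} gives
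\begin{equation}\label{eq:W2}
\ell_1+sc+(s^2-1)g\le s+1 .
\end{equation}

\section{Strong Price of Anarchy}

\subsection{The upper bound}

We show that every SE has $e\le r$. The following four lemmas cover all cases.

\begin{lemma}\label{lem:a0}
If $a=0$, then $e\le\min\{\frac{s}{s+2},\frac1{s+1}\}\le r$.
\end{lemma}

\begin{proof}
Here $c=\ell_1>1$, so $0<h<c$ by \eqref{eq:O1} and \eqref{eq:O2}. Inequality~\eqref{eq:W} gives $(s+1)e\le\delta$. With \eqref{eq:move} and \eqref{eq:O2} we get
\[
(s+1)e\le\min\{sh,\ s(c-h)\}\le\min\{1,\ s(1+e)/2\},
\]
which is the first inequality. The second follows from $\frac s{s+2}\le r_2$ when $s\le\phi$, and from $\frac1{s+1}\le q$ and \eqref{eq:q} when $s\ge\phi$.
\end{proof}

\begin{lemma}\label{lem:small}
If $a>0$ and $s\le\phi$, then $e\le\max\{r_1,r_2\}=r$.
\end{lemma}

\begin{proof}
If $c=0$, then $e=sa-1\le s-1\le r_2$, because $s^2\le s+1$. If $c\ge a$, then $c\ge\ell_1/(s+1)$, and \eqref{eq:W2} gives $\ell_1\le\frac{(s+1)^2}{2s+1}=1+r_2$. By \eqref{eq:all} we may therefore assume $c>0$ and $g+d\ge b$. Swapping $A$ with $G$ gives
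\[
a+sb+d\ge\ell_1\qquad\text{or}\qquad c+sg\ge\ell_2 .
\]

In the first case, $sb\ge e$ by \eqref{eq:O2}. Then \eqref{eq:V} gives $s\ge e+(s+1)b\ge\frac{2s+1}{s}\,e$, that is, $e\le r_2$.

In the second case, note that $\ell_1=sa+c\ge(s+1/s)\delta$ by \eqref{eq:move}, so $\ell_2\ge(1-q)\ell_1$. Substituting $g\ge(\ell_2-c)/s$ in \eqref{eq:W} yields
\[
s+1\ \ge\ \frac{\ell_1+(s^2+s-1)\ell_2}{s}\ \ge\ \frac{1+(s^2+s-1)(1-q)}{s}\,\ell_1\ =\ \frac{s^3+2}{s^2+1}\,\ell_1 ,
\]
that is, $e\le r_1$.
\end{proof}

\begin{lemma}\label{lem:glarge}
If $a>0$, $s>\phi$ and $g\ge e$, then $e\le r$.
\end{lemma}

\begin{proof}
Since $g\ge e$, inequality~\eqref{eq:W2} gives $c+se\le1$. In particular $e\le r_3$. If $c>0$, then $c\ge e/s$ by \eqref{eq:move} and \eqref{eq:l2}, so $e\le q\le r$. Assume now that $c=0$, so that $a=\ell_1/s$. Swapping $A$ with $B\cup D$ gives
\[
a+g\ge\ell_1\qquad\text{or}\qquad b+sd\ge sb+g+d .
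\]

In the first case, $(s-1)\ell_1\le sg\le1$ by \eqref{eq:O1}, that is, $(s-1)e\le 2-s$. Thus $\phi<s<2$, and in this range $2-s<2/5<q$. Hence $e\le q/(s-1)=r_4$.

In the second case, $(s-1)d\ge g\ge e$, so \eqref{eq:O2} gives $\frac{1+e}{s}+\frac{e}{s-1}\le1$. Hence $e\le r_7\le r_5$.

In both cases $e\le r$ by \eqref{eq:r}.
\end{proof}

\begin{lemma}\label{lem:gsmall}
If $a>0$, $s>\phi$ and $g<e$, then $e\le r$.
\end{lemma}

\begin{proof}
Swap $A\cup H$ with $B$. By \eqref{eq:O2}, the new load of machine~2 is at most $1+g<\ell_1$, so \eqref{eq:swap} gives $c-h+b\ge\ell_2$. Since $a\ge\delta\ge e$,
\begin{equation}\label{eq:w}
b-h\ \ge\ \ell_2-c\ =\ sa-\delta\ \ge\ w:=(s-1)e .
\end{equation}
Consequently
\begin{equation}\label{eq:budget}
1\ \ge\ \ell_2\ =\ sb+g+d\ \ge\ sw+(sh+g+d).
\end{equation}
In particular $e\le r_6$. This settles the case $s\ge2$, where $r_6\le r_3$. For $\phi<s<2$ we need the following two bounds.

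\emph{First, $e\le r_3$.} We use \eqref{eq:all}. If $c\ge a$, then $1+e\ge(s+1)a\ge(s+1)e$. If $g+d\ge b$, then $1\ge(s+1)b\ge(s^2-1)e\ge se$, because $s>\phi$. Either way $se\le1$.

\emph{Second, $e\le\max\{r_4,r_5\}$.} If $sh+g+d\ge w/s$, then \eqref{eq:budget} gives $w\le q$, that is, $e\le r_4$. Otherwise $sh+g+d<w/s$, and this has three consequences:
\begin{itemize}
\item $sh<e\le\delta$, so $h=0$ by \eqref{eq:move}, and $b\le1-c$ by \eqref{eq:O1};
\item $g+d<b$ by \eqref{eq:w}, so $a\le c$ by \eqref{eq:all};
\item $c+s(g+d)<\ell_2$ by \eqref{eq:w}, so swapping $A$ with $G\cup D$ gives $\ell_1\le a+sb$.
\end{itemize}
Therefore $\ell_1=sa+c\le(s+1)c$ and $\ell_1\le c+s(1-c)$. Using the first bound if $c\le1/2$ and the second if $c\ge1/2$, we get $\ell_1\le(s+1)/2$, that is, $e\le r_5$.
\end{proof}

\subsection{The lower bound}

Now let $A,C,B,G,D$ be single jobs of sizes $a>0$ and $c,b,g,d\ge0$, where a job of size zero is omitted. Machine~1 holds $A$ and $C$, and machine~2 holds $B$, $G$ and $D$. The jobs $A$ and $B$ are bad, and the others are good. As before, $\ell_1=sa+c$, $\ell_2=sb+g+d$ and $\delta=\ell_1-\ell_2$.

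\begin{lemma}\label{lem:criterion}
This schedule is an SE if the following conditions hold.
\begin{enumerate}
\item[(i)] We have $0\le\delta\le a$, and either $c=0$ or $a/s\le c\le sa$.
\item[(ii)] Every $j\in M_2$ has $p_1(j)\ge\ell_2-c$, except possibly one job, which then has $p_2(j)\le a-\delta$.
\item[(iii)] If $0<c<a$, then $g+d\ge b$ and every $j\in M_2$ has $p_2(j)\ge(s-1)(a-c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\subseteq M_1$ and $Y\subseteq M_2$ switch machines. If $X=\emptyset$, no job of $Y$ gains, as $\ell_1\ge\ell_2$. Otherwise it suffices to show that $\ell_2'\ge\ell_1$, or that $Y\ne\emptyset$ and $\ell_1'\ge\ell_2$.

Let $X=\{A\}$. If $Y$ contains a job with $p_1(j)\ge\ell_2-c$, then $\ell_1'\ge\ell_2$. If not, then $p_2(Y)\le a-\delta$ by (i) and (ii), so $\ell_2'\ge\ell_1$.

Let $X=\{C\}$. Since $sa\ge c$ and $sc\ge a$, both new loads are at least what they are for $X=\{A\}$ and the same $Y$.

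Let $X=\{A,C\}$. Then $\ell_2'=\ell_1-(s-1)(a-c)+p_2(M_2\setminus Y)$. By (iii), this is at least $\ell_1$ unless $c<a$ and $Y=M_2$. In that case $g+d\ge b$ gives $\ell_1'=b+s(g+d)\ge\ell_2$, and $Y\neq\emptyset$ because $\ell_2\ge\ell_1-a>0$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The instances of \cite{CPX}, grouped into five families. Entries $a,c,b,g,d$ are job sizes.}\label{tab:LB}
\medskip
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c|c|ccccc|c}\hline
 & $s$ & $a$ & $c$ & $b$ & $g$ & $d$ & $\ell_2$\\\hline
I & $[1,s_1]$ & $\frac{s^2+s}{s^3+2}$ & $a/s$ & $\frac1{s^3+2}$ & $\frac{s^2-1}{s^3+2}$ & $1-a$ & $\frac{s^3+1}{s^3+2}$\\
II & $[s_1,\phi]$ & $\frac{s+1}{2s+1}$ & $a$ & $1-a$ & $0$ & $1-a$ & $sa$\\
III & $[\phi,s_4]\cup[2,s_6]$ & $r$ & $1-b$ & $(s-1)r$ & $0$ & $1-sb$ & $1$\\
IV & $[s_4,2]$ & $\frac12$ & $\frac12$ & $\frac12$ & $0$ & $1-\frac s2$ & $1$\\
V & $[s_6,\infty)$ & $\frac{1+r}{s}$ & $0$ & $0$ & $r$ & $1-a$ & $(s-1)a$\\\hline
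\end{tabular}
\end{table}

\begin{lemma}\label{lem:LB}
Every schedule in Table~\ref{tab:LB} is an SE with $\ell_1=1+r$ and $opt\le1$.
\end{lemma}

\begin{proof}
Substitution gives $\ell_1=1+r$ in every row, and $\delta=a$ in every row except~IV. Swapping $A$ with $\{B,G\}$ produces the loads $c+b+sg$ and $a+d$. The first equals $1$ in rows I--IV, and $sr\le1$ in row~V. The second is clearly at most $1$ except in row~III, where it is $1-(s^2-s-1)r\le1$ because $s\ge\phi$. So $opt\le1$.

It remains to check the conditions of Lemma~\ref{lem:criterion}. These checks also show that all sizes are nonnegative. Condition (iii) matters only in row~I.
\begin{description}
\item[I.] Here $\ell_2-c=sg$ and $a-c=g$. Since $s^3-s\le1$, we have $d=b+(s-1)g\ge b\ge sg$. So every $j\in M_2$ has $p_1(j)\ge sg$ and $p_2(j)\ge g\ge(s-1)(a-c)$.

\item[II.] Since $s\le\phi$, we have $\ell_2\le1$. So $\ell_2-c\le b\le sd$.

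\item[III.] The condition $a\le c\le sa$ reads $\frac1{2s-1}\le r\le\frac1s$. It holds by \eqref{eq:r} and \eqref{eq:q}, as $q\ge\frac1{2s-1}$ for $s\ge\phi$. Next, $\ell_2-c=b$. On $[\phi,s_4]$ we have $r\le r_4$, that is, $b\le q$, which is equivalent to $sd\ge b$. On $[2,s_6]$ we have $d=0$.

\item[IV.] Here $\delta=\frac{s-1}2\le a$ and $\ell_2-c=b$. Job $D$ may serve as the exception in (ii), since $d=a-\delta$.

\item[V.] The inequality $sd\ge\ell_2$ is equivalent to $r\le r_7$, which holds for $s\ge s_6$. The inequality $sg\ge\ell_2$ is equivalent to $(s^2-s+1)r\ge s-1$. This follows from \eqref{eq:q}, as $(s^2-s+1)q=s-sq>s-1$.\qedhere
\end{description}
\end{proof}

Lemmas~\ref{lem:a0}--\ref{lem:gsmall} give $SPoA\le1+r$, and Lemma~\ref{lem:LB} gives $SPoA\ge1+r$. This proves Theorem~\ref{thm:spoa}.

\section{Price of Anarchy}

\begin{proof}[Proof of Theorem~\ref{thm:poa}]
The claimed value is $P=\frac{s+1}{1+q}=1+\frac{s^3}{s^2+s+1}$. The inequalities of Section~\ref{sec:groups} and condition~\eqref{eq:move} hold for every NE, and the first inequality of Lemma~\ref{lem:a0} uses nothing else. So $a=0$ gives $\ell_1\le1+\frac s{s+2}\le P$. If $c=0$, then $\ell_1=sa\le s\le P$. Otherwise $\delta\le\min\{a,sc\}$ and $\ell_1=sa+c\le\max\{a,sc\}/q$, so \eqref{eq:W} gives
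\[
s+1\ \ge\ \ell_1+\max\{a,sc\}\ \ge\ (1+q)\ell_1 .
\]

For the lower bound we follow \cite{CPX}. Put a bad job of size $s^2+s$ and a good job of size $s+1$ on machine~1. Put a bad job of size $s^2$ and a good job of size $1$ on machine~2. The loads are $s^3+s^2+s+1$ and $s^3+1$. Their difference $s^2+s$ is the time that either job of machine~1 would take on machine~2, so the schedule is an NE. Swapping the two bad jobs makes both loads $s^2+s+1$.
\end{proof}

\section{Conclusion and open questions}

The upper bound in Theorem~\ref{thm:spoa} needs only the two optimal loads, single moves, the move to the optimum, and five swaps between five groups of jobs. It does use that the two processing times of a job differ by a factor of \emph{exactly} $s$, and the formula fails if smaller factors are allowed. For $s=2$, put a job with times $(2,1)$ on machine~1 and a job with times $(1,1)$ on machine~2. This is an SE with ratio $2>3/2$.

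It would be interesting to know whether a similar merging of groups gives short proofs of exact bounds when the two machines have different slowdown factors, or when there are three machines.

\appendix
\section{Postponed Proofs}\label{app}

\begin{proof}[Proof of \eqref{eq:r}]
The identity
\[
r_2-r_1=\frac{(s^2-1)(s^3-s-1)}{(2s+1)(s^3+2)}
\]
shows that $s_1^3=s_1+1$ and gives the first line of \eqref{eq:r}. For $s>1$, the inequality $r_3\le r_4$ is equivalent to $s(s-1)^2\le1$, that is, to $s\le s_3$. The functions $r_3,r_4,r_6$ are decreasing and $r_5,r_7$ are increasing. So the pairs $(r_4,r_5)$, $(r_6,r_7)$ and $(r_3,r_7)$ cross only at $s_4$, $s_6$ and $s_7$, respectively. Since $r_5\le r_3$ for $s\le2$ and $r_6\le r_3$ for $s\ge2$, the other two lines follow.
\end{proof}

\begin{proof}[Proof of \eqref{eq:q}]
We always have $q\le r_3$, and $q\le q/(s-1)=r_4$ for $\phi\le s\le2$. For $s\ge2$ we have $q\le2/5<\max\{r_6,r_7\}$, because $r_6$ decreases, $r_7$ increases, and both exceed $2/5$ at $s=2.15$. Now apply \eqref{eq:r}.
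\end{proof}

\end{document}
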